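\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand*{\argmin}{\operatornamewithlimits{arg\,min}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\const}{const}
\numberwithin{equation}{section}

\begin{document}

\title{A short analysis of reinforced optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

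\begin{abstract}
Hierarchical reinforced regression is a Monte Carlo method for stochastic control in which value functions computed for later dates serve as additional basis functions. It was introduced by Bayer, Belomestny, Hager, Pigato, Schoenmakers and Spokoiny [arXiv:2011.12382], whose main theorem bounds its computational cost. We give a short proof of a slightly stronger bound. The proof needs no cost recursions or double sums, and it accounts for a factor omitted in the original count. We also derive their error estimates from one pointwise inequality. In the main estimate, this replaces exponential growth in the number of dates by linear growth.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Bermudan options, swing options and gas storage contracts all lead to control problems in which a decision maker observes a Markov process and moves between finitely many states. In high dimension, such problems are usually solved by backward induction, with conditional expectations estimated by regression on simulated paths, see for instance \cite{TVR01}. The basis used in the regression determines both the accuracy and the cost of the method.

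For optimal stopping, Belomestny, Schoenmakers, Spokoiny and Zharkynbay \cite{BSSZ20} proposed to enlarge the basis at each date by the value function just computed for the next date. Bayer et al.\ \cite{BBH20} extended this idea to control problems, and limited the resulting recursion by means of a hierarchy of depth $I$. Their theorem \cite[Theorem~5.5]{BBH20} bounds the cost of this algorithm. Its proof, the only one known to us, solves a cost recursion in two regimes and sums the solutions over dates and levels \cite[Lemmas~5.2--5.4]{BBH20}. They also prove error estimates \cite[Proposition~6.2, Corollaries~6.3 and~6.4]{BBH20}, based on an oracle inequality from \cite{GKKW02}.

In this work we give simpler proofs of the cost bound and of these error estimates. For the cost we keep one observation from \cite{BBH20}, namely that the value function should be evaluated for all control states at once. We then look at a single date. It requires $I+1$ evaluations per path, each of at most $I+1$ steps, and this count replaces the three lemmas. The regressions still have to be solved, and here the original count omits a factor $I$, see Remark~\ref{rem:factor}. We recover the stated bound by projecting out the fixed basis once per date, a classical device of Frisch and Waugh \cite{FW33} and Lovell \cite{Lov63}.

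For the error, we take the maximum over control states before taking norms. Errors from later dates then pass through the induction without amplification. This use of non-expansiveness is well known, see \cite{TVR01} for optimal stopping and \cite{BBP07} for quantization of swing options. The oracle inequality can be quoted, as it is in \cite{BBH20}, but we include a short proof by the offset symmetrization method of Liang, Rakhlin and Sridharan \cite{LRS15}. No result of \cite{BBH20} is used.

\subsection*{Outline of the paper}

Section~\ref{sec:setting} fixes the control problem and Section~\ref{sec:algorithm} recalls the algorithm. The main theorem is proved in Section~\ref{sec:cost}. Section~\ref{sec:convergence}, which is independent of Section~\ref{sec:cost}, contains the error estimates.

\section{Setting}
\label{sec:setting}

We work in the setting of \cite{BBH20}. Let $(X_j)_{j=0}^J$, $J\ge1$, be a Markov chain with values in $\mathcal X$. Write $\mu_j$ for the law of $X_j$ and $P_jg(x)\coloneqq\E[g(X_{j+1})\mid X_j=x]$. We are given a finite set $\cK$ of \emph{actions} and a finite set $\cL$ of \emph{control states}, and we put $L\coloneqq\abs{\cL}$. If $X_j=x$ and the control state is $y$, we choose an action $a$ from a nonempty set $K_j(y,x)\subset\cK$, receive $H_j(a,y,x)$, and move to the control state $\varphi_{j+1}(a,y)$. All data are measurable, and the actions do not affect $X$.

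For $c:\cL\times\mathcal X\to\R$ define
\begin{equation}
  \label{eq:bellman}
  (\mathcal B_jc)(y,x)\coloneqq\max_{a\in K_j(y,x)}
  \bigl(H_j(a,y,x)+c(\varphi_{j+1}(a,y),x)\bigr).
\end{equation}
The value functions $v_j^*$ and the continuation functions $C_j^*$ are given by the dynamic programming equations
\[
  C_J^*=0,\qquad v_j^*=\mathcal B_jC_j^*,\qquad
  C_j^*(y,\cdot)=P_jv_{j+1}^*(y,\cdot)\quad(j<J).
\]

\section{Hierarchical reinforced regression}
\label{sec:algorithm}

We recall algorithm B of \cite[Section~4.2]{BBH20}. Its inputs are a depth $I\ge1$, basis functions $\psi_1,\dots,\psi_K$, and a set $\cL^y\subset\cL$ for each $y\in\cL$. Put $R\coloneqq\max_y\abs{\cL^y}\le L$. The algorithm simulates $M$ paths $(X_j^{(m)})_{j=0}^J$ and sets $v_J^{(i)}\coloneqq v_J^*$ for $i=0,\dots,I$.

For $j=J-1,\dots,0$, it forms the $M\times K$ matrix $A\coloneqq(\psi_k(X_j^{(m)}))_{m,k}$ and the vectors
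\begin{equation}
  \label{eq:data}
  b_y\coloneqq\bigl(v_{j+1}^{(I)}(y,X_{j+1}^{(m)})\bigr)_{m=1}^M,\qquad
  u_{i,y}\coloneqq\bigl(v_{j+1}^{(i-1)}(y,X_j^{(m)})\bigr)_{m=1}^M,
  \qquad y\in\cL,\ 1\le i\le I.
\end{equation}
For each $y\in\cL$ and $0\le i\le I$, it finds a minimizer $(\alpha,\beta)$, depending on $(j,i,y)$, of
\begin{equation}
  \label{eq:ls}
  \Bigl|\,b_y-A\alpha-\sum_{z\in\cL^y}\beta_zu_{i,z}\Bigr|^2,
\end{equation}
where $\abs{\cdot}$ is the Euclidean norm. These coefficients are stored, and they define the functions
\begin{equation}
  \label{eq:update}
  c_j^{(i)}(y,x)\coloneqq\sum_{k=1}^K\alpha_k\psi_k(x)
  +\sum_{z\in\cL^y}\beta_zv_{j+1}^{(i-1)}(z,x),\qquad
  v_j^{(i)}\coloneqq\mathcal B_jc_j^{(i)}.
\end{equation}
For $i=0$ the sums over $z$ in \eqref{eq:ls} and \eqref{eq:update} are absent. The resulting approximation of $v_j^*$ is $v_j^{(I)}$.

\section{Computational cost}
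\label{sec:cost}

We count operations as in \cite[Theorem~5.5]{BBH20}:
\begin{itemize}
\item an arithmetic operation, a comparison, or an evaluation of $\psi_k$, $H_j$, $\varphi_j$ or of the condition $a\in K_j(y,x)$ has unit cost;
\item simulating one step of $X$ has cost $c_X$.
\end{itemize}
All constants implied by $O(\cdot)$ are absolute. We abbreviate
\[
  \kappa\coloneqq(K+\abs{\cK}+L)L
\]
and consider one date $j<J$, the coefficients for all later dates being known.

\begin{lemma}
  \label{lem:setup}
  The matrix $A$ and the vectors \eqref{eq:data} can be computed at cost $O(MI^2\kappa)$.
\end{lemma}

\begin{proof}
By \eqref{eq:update}, the vector $v_l^{(i)}(\cdot,x)\in\R^{\cL}$ is obtained from $v_{l+1}^{(i-1)}(\cdot,x)$ by forming $L$ sums of at most $K+L$ terms and $L$ maxima of at most $\abs{\cK}$ terms. This step costs $O(\kappa)$, and it needs no previous vector if $i=0$ or $l=J$. Each such vector is therefore reached in at most $I+1$ steps. For each of the $M$ paths we need $I+1$ of these vectors and $K$ entries of $A$.
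\end{proof}

The next proof uses only Gram--Schmidt and Gaussian elimination if $M\ge R^{3/2}$. (In the experiments of \cite{BBH20}, $M\ge10^5$ and $R\le4$.) To cover smaller samples too, we quote a standard fact from \cite{CW90} and \cite{IMH82}.
\begin{itemize}
\item[(F)] The product of two real $n\times n$ matrices, and a solution of a consistent, possibly singular, $n\times n$ linear system, can be computed at cost $O(n^{5/2})$.
\end{itemize}

\begin{lemma}
  \label{lem:solve}
  Given $A$ and the vectors \eqref{eq:data}, all problems \eqref{eq:ls} of date $j$ can be solved at total cost $O\bigl(M(K^2+I^2L^2+R^2L)\bigr)$.
\end{lemma}

\begin{proof}
Orthogonalize the columns of $A$ by Gram--Schmidt, at cost $O(MK^2)$. Columns that depend linearly on earlier ones are dropped and receive the coefficient zero, so at most $\min(K,M)$ remain. Split each of the $(I+1)L$ vectors $w$ in \eqref{eq:data} as
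\[
  w=A\,\alpha(w)+w^\perp,\qquad A^\top w^\perp=0,
\]
by a projection and a triangular solve, at cost $O(MK)$ each. Then tabulate all inner products between the residuals $w^\perp$. The cost so far is $O(M(K+IL)^2)$, and $\alpha(b_y)$ already solves \eqref{eq:ls} for $i=0$.

For $i\ge1$ and $y\in\cL$, let $U$ be the matrix with columns $u_{i,z}^\perp$, $z\in\cL^y$. By Pythagoras, \eqref{eq:ls} is minimized by any solution of
\begin{equation}
  \label{eq:reduced}
  U^\top U\beta=U^\top b_y^\perp,\qquad
  \alpha=\alpha(b_y)-\sum_{z\in\cL^y}\beta_z\,\alpha(u_{i,z}).
\end{equation}
The system for $\beta$ is consistent, has order $r\coloneqq\abs{\cL^y}\le R$, and can be read off from the table. With Gaussian elimination, \eqref{eq:reduced} costs $O(R^3+MR)$, which is $O(MR^{3/2})$ if $M\ge R^{3/2}$. There are $IL$ pairs $(i,y)$, and the claim follows from
\[
  ILR^{3/2}\le L(I^2R+R^2)\le I^2L^2+R^2L.
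\]

If $M<R^{3/2}$, we obtain $\beta$ at the same cost $O(MR^{3/2})$ from (F). This is immediate for $r\le M$. For $r>M$, form $S=UU^\top$ by $\lceil r/M\rceil$ products of order $M$, solve the consistent system $S^2t=Sb_y^\perp$, and put $\beta=U^\top t$. This solves the system in \eqref{eq:reduced} because $\ker S=\ker U^\top$, and it costs $O(rM^{3/2})=O(MR^{3/2})$.
\end{proof}

Simulating the paths costs $c_XM(J+1)$. Adding the bounds of the two lemmas for each of the $J$ dates, and using $L^2\le\kappa$, we obtain the main theorem.

\begin{theorem}
  \label{thm:cost}
  The algorithm of Section~\ref{sec:algorithm} can be carried out with
  \[
    \cost\le\const MJ\Bigl(c_X+I^2\bigl(K+\abs{\cK}+\abs{\cL}\bigr)\abs{\cL}
    +K^2+R^2\abs{\cL}\Bigr),
  \]
  where $\const$ is an absolute constant.
\end{theorem}

Theorem~5.5 of \cite{BBH20} is the same bound with the larger term $(K+R)^2\abs{\cL}$ in place of $K^2+R^2\abs{\cL}$. Its assumption $\bigcup_y\cL^y=\cL$ is not needed.

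\begin{remark}
  \label{rem:factor}
  Stage~(6) of \cite[List~5.1]{BBH20} charges $M(K+R)^2$ for each of $IJL$ regressions, but records the total as $M(K+R)^2JL$. If this total is granted, Lemma~\ref{lem:setup} alone proves the original theorem. The missing factor $I$ cannot be absorbed by the other terms, however. For $K=I^2$ and bounded $c_X$, $\abs{\cK}$ and $L$, solving every regression from scratch costs a multiple of $MJI^5$, while the asserted bound is $O(MJI^4)$. The regressions must therefore share work, and this is the purpose of Lemma~\ref{lem:solve}.
\end{remark}

\begin{remark}
  The variant with $I=J$ in \cite[Remarks~4.4 and~5.6]{BBH20} computes only one level per date. Each path then needs two vectors per date, each reached in at most $J+1$ steps, and Lemma~\ref{lem:solve} applies with $I=1$. Hence Theorem~\ref{thm:cost} holds for this variant with $J$ in place of $I^2$, which recovers the bound stated there.
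\end{remark}

\section{Convergence analysis}
\label{sec:convergence}

We now turn to the scheme of \cite[Section~6]{BBH20}. Assume that $\abs{H_j}\le C_H$ for all $j$, put $W\coloneqq JC_H$, and let $T_B$ denote truncation to $[-B,B]$. For each $j<J$, let $\mathcal D_j$ consist of $M$ independent copies $(X_j^{(m)},X_{j+1}^{(m)})$ of $(X_j,X_{j+1})$, drawn afresh and independently for each date.

Let $\Psi_j$ be a class of functions on $\mathcal X$, not necessarily linear. It may depend on $\mathcal D_{j+1},\dots,\mathcal D_{J-1}$, so reinforced bases are included. We assume $\mathtt{VC}(\Psi_j)\le D_j$ for a constant $D_j$, where $\mathtt{VC}(\Psi)$ is the Vapnik--Chervonenkis dimension of the family of subgraphs $\{(x,t):t\le f(x)\}$, $f\in\Psi$. As usual, empirical minimizers are assumed to exist, and they and all suprema and infima over these classes are assumed to be measurable. The estimates are defined backwards by $\widehat C_J\coloneqq0$, $v_{j,M}\coloneqq\mathcal B_j\widehat C_j$ and, for $j<J$,
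\[
  \widehat C_j\coloneqq T_Wf_j,\qquad
  f_j(z,\cdot)\in\argmin_{f\in\Psi_j}\sum_{m=1}^M
  \bigl(v_{j+1,M}(z,X_{j+1}^{(m)})-f(X_j^{(m)})\bigr)^2.
\]

We first treat a single regression. Up to rescaling and the value of the constant, the next lemma is \cite[Theorem~11.5]{GKKW02}, and a reader who accepts that result may skip the proof. The argument follows the method of \cite{LRS15}. It uses Sauer's lemma \cite{Sau72}: a family of sets of VC dimension at most $D$ has at most $(n+1)^D$ traces on $n$ points.

\begin{lemma}
  \label{lem:oracle}
  Let $(X^{(m)},Z^{(m)})$, $m=1,\dots,M$, be independent copies of a pair $(X,Z)$ with $\abs Z\le B$. Let $\mu$ be the law of $X$ and $g(x)\coloneqq\E[Z\mid X=x]$. If $\hat f$ minimizes $\sum_m(Z^{(m)}-f(X^{(m)}))^2$ over a fixed class $\Psi$ with $\mathtt{VC}(\Psi)\le D$, then
  \[
    \E\norm{T_B\hat f-g}_{L_2(\mu)}^2\le484\,B^2D\,\frac{1+\log M}{M}
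    +2\inf_{f\in\Psi}\norm{f-g}_{L_2(\mu)}^2.
  \]
\end{lemma}

\begin{proof}
By scaling, let $B=1$. We may assume $D\ge1$, since otherwise $\Psi$ has one element and the claim is trivial. For $f\in\Psi$ put
\[
  h_m\coloneqq(T_1f-g)(X^{(m)}),\qquad \xi_m\coloneqq Z^{(m)}-g(X^{(m)}),\qquad
  q_m\coloneqq\tfrac32h_m^2-4\xi_mh_m.
\]
Then $\abs{h_m},\abs{\xi_m}\le2$ and $\abs{q_m}\le11\abs{h_m}$. Let primes refer to an independent second sample, and for $\sigma\in\{\pm1\}^M$ define
\[
  S_f(\sigma)\coloneqq\sum_{m=1}^M
  \Bigl(\sigma_m(q_m'-q_m)-\tfrac12(h_m^2+h_m'^{\,2})\Bigr).
\]
For $\mathbf 1=(1,\dots,1)$ we have $S_f(\mathbf 1)=\sum_m(h_m'^{\,2}-4\xi_m'h_m')-2\sum_m(h_m^2-2\xi_mh_m)$. Take $f=\hat f$. The first sum has expectation $M\,\E\norm{T_1\hat f-g}^2$. The second equals $\sum_m\bigl((Z^{(m)}-T_1\hat f(X^{(m)}))^2-\xi_m^2\bigr)$. It does not decrease if $T_1\hat f$ is replaced by $\hat f$, and then by any fixed $f\in\Psi$, so its expectation is at most $M\inf_f\norm{f-g}^2$. Hence
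\begin{equation}
  \label{eq:symm}
  M\Bigl(\E\norm{T_1\hat f-g}^2-2\inf_{f}\norm{f-g}^2\Bigr)
  \le\E\sup_fS_f(\mathbf 1)=\E\sup_fS_f(\sigma),
\end{equation}
where $\sigma$ is uniform and independent of both samples. The equality holds because exchanging the $m$th points of the two samples has the effect of changing the sign of $\sigma_m$.

Now fix both samples. From $\cosh t\le e^{t^2/2}$ and $(q_m'-q_m)^2\le242(h_m^2+h_m'^{\,2})$ we get $\E_\sigma e^{S_f(\sigma)/242}\le1$ for every $f$. Group the functions by the traces of their subgraphs on the points $(x,k/M)$, where $x$ is one of the $2M$ design points and $k$ is an integer with $\abs k<M$. By Sauer's lemma there are at most $(2M)^{2D}$ groups. Within a group, each $h_m$ and $h_m'$ varies by at most $1/M$. As $S_f(\sigma)$ is $16$-Lipschitz in each of these $2M$ variables, it varies by at most $32$. With $F$ containing one function from each group, Jensen's inequality gives
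\[
  \E_\sigma\sup_fS_f(\sigma)\le32+242\log\sum_{f\in F}\E_\sigma e^{S_f(\sigma)/242}
  \le32+484D\log(2M)\le484D(1+\log M).
\]
Together with \eqref{eq:symm}, this proves the lemma.
\end{proof}

For a random function $h$ on $\mathcal X$ write $\norm h_j^2\coloneqq\E\int h^2\,d\mu_j$. The regression at date $j$ estimates $\widetilde C_j(z,\cdot)\coloneqq P_jv_{j+1,M}(z,\cdot)$. We define
\[
  \varepsilon_j\coloneqq44\,W\sqrt{D_j\frac{1+\log M}{M}},\qquad
  \delta_j\coloneqq\max_{z\in\cL}\Bigl(\E\inf_{w\in\Psi_j}
  \norm{\widetilde C_j(z,\cdot)-w}_{L_2(\mu_j)}^2\Bigr)^{1/2},
\]
and measure the error by
\[
  e_j(x)\coloneqq\max_{z\in\cL}\abs{\widehat C_j(z,x)-C_j^*(z,x)},\qquad
  \cE_j\coloneqq\norm{e_j}_j.
\]
Since the maximum in \eqref{eq:bellman} is $1$-Lipschitz, we have, for all $z\in\cL$ and $j<J$,
\begin{equation}
  \label{eq:nonexp}
  \abs{v_{j,M}-v_j^*}(z,\cdot)\le e_j,\qquad
  \abs{\widetilde C_j-C_j^*}(z,\cdot)\le P_je_{j+1},\qquad
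  \norm{P_je_{j+1}}_j\le\cE_{j+1},
\end{equation}
the last by Jensen's inequality.

\begin{proposition}
  \label{prop:rec}
  We have $\cE_J=0$ and
  \[
    \cE_j\le\sqrt L\,\bigl(\varepsilon_j+\sqrt2\,\delta_j\bigr)+\cE_{j+1},
    \qquad j=0,\dots,J-1.
  \]
\end{proposition}

\begin{proof}
Since $\abs{C_j^*}\le W$, we have $\abs{T_Wf_j-C_j^*}\le\abs{T_{2W}f_j-C_j^*}$. By \eqref{eq:nonexp}, it follows that pointwise
\[
  e_j\le\Bigl(\sum_{z\in\cL}\abs{T_{2W}f_j-\widetilde C_j}^2(z,\cdot)\Bigr)^{1/2}
  +P_je_{j+1}.
\]
The responses satisfy $\abs{v_{j+1,M}}\le C_H+W\le2W$. Lemma~\ref{lem:oracle} with $B=2W$, applied conditionally on $\mathcal D_{j+1},\dots,\mathcal D_{J-1}$, thus gives $\norm{(T_{2W}f_j-\widetilde C_j)(z,\cdot)}_j^2\le\varepsilon_j^2+2\delta_j^2$ for each $z$. Now take $\norm{\cdot}_j$ in the pointwise inequality and use \eqref{eq:nonexp}.
\end{proof}

\begin{corollary}
  \label{cor:error}
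  Let $\varepsilon\coloneqq\max_j\varepsilon_j$. If $\delta_j\le\delta$ for all $j<J$, then
  \begin{equation}
    \label{eq:error1}
    \Bigl\|\max_{z\in\cL}\abs{v_{j,M}-v_j^*}(z,\cdot)\Bigr\|_j
    \le\bigl(\varepsilon+\sqrt2\,\delta\bigr)\sqrt L\,(J-j).
  \end{equation}
  If instead $\inf_{w\in\Psi_j}\norm{C_j^*(z,\cdot)-w}_{L_2(\mu_j)}\le\delta$ almost surely for all $j<J$ and $z\in\cL$, then
  \begin{equation}
    \label{eq:error2}
    \Bigl\|\max_{z\in\cL}\abs{v_{j,M}-v_j^*}(z,\cdot)\Bigr\|_j
    \le\bigl(\varepsilon+\sqrt2\,\delta\bigr)\sqrt L
    \sum_{k=0}^{J-j-1}\bigl(1+\sqrt{2L}\bigr)^k.
  \end{equation}
\end{corollary}

\begin{proof}
The left-hand sides are at most $\cE_j$, so \eqref{eq:error1} follows by summing Proposition~\ref{prop:rec}. Under the second assumption, \eqref{eq:nonexp} gives $\delta_j\le\delta+\cE_{j+1}$. Hence $\cE_j\le\sqrt L(\varepsilon+\sqrt2\delta)+(1+\sqrt{2L})\cE_{j+1}$, and \eqref{eq:error2} follows by iteration.
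\end{proof}

Proposition~6.2 of \cite{BBH20} has the factor $L$ in front of both terms of the recursion, where we have $\sqrt L$ and $1$. Its approximation error is at least $\delta_j$, as the infimum there is taken outside the expectation. Corollaries~6.3 and~6.4 of \cite{BBH20} have the factors $\sum_{k=1}^{J-j}L^k$ and $L\sum_{k=0}^{J-j-1}((1+\sqrt2)L)^k$, which dominate those in \eqref{eq:error1} and \eqref{eq:error2}. All three estimates therefore follow, with the two necessary corrections described next.

\begin{remark}
  The corollaries of \cite{BBH20} are printed with the square of the statistical error, although the recursion there yields its first power. That square is also written with $W^4$ rather than $W^2$, which presupposes $W\ge1$; in that range our $W^2$ is the better bound. To see that both corrections are needed, take $J=1$, $X_0=0$, $X_1=\pm1$ with equal probabilities, $H_0=0$, $H_1(a,y,x)=Wx$, and let $\Psi_0$ consist of the constants. Then $\delta_0=0$ and the error at $j=0$ is exactly $WM^{-1/2}$. This is neither $O(M^{-1}\log M)$ as $M\to\infty$ nor $O(W^2)$ as $W\to0$.
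\end{remark}

\end{document}
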